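# Entangled Transmitters on the $K$-User Gaussian Multiple-Access Channel: The Gain at Small Entanglement Rates and a Failure of the Strong Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong converse for the Gaussian multiple-access channel (MAC) rests on the independence of the users' inputs. We ask whether it survives when the transmitters share entanglement at a small rate $E$, that is, a state of local dimension at most $e^{nE+o(n)}$. Fix $K\ge2$ users and positive signal and noise powers, and let $E\downarrow0$. For arbitrary states, the $\varepsilon$-sum capacity exceeds the classical sum capacity by an amount of exact order $\sqrt{E/\log(1/E)}$, for every $0\le\varepsilon<1$. For maximally entangled states, such as EPR pairs, the order of the gain depends on $\varepsilon$. The gain is $O(E)$ for $\varepsilon=0$. For $0<\varepsilon<1/2$ it is at least $E^{1-\varepsilon+o(1)}$ and is $o(\sqrt{E/\log(1/E)})$. For $\varepsilon>1/2$ it has exact order $\sqrt{E/\log(1/E)}$. Hence the strong converse fails when the transmitters share EPR pairs at any sufficiently small positive rate, although it holds at rate zero.

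**Index Terms.** Information spectrum, Gaussian MAC, entangled transmitters, $\varepsilon$-capacity, strong converse, mixed channel, optimal transport

## I. Introduction

### A. Background

Outside the capacity region of the $K$-user Gaussian MAC, the error probability of every sequence of codes tends to one. This strong converse is due to Fong and Tan [1]. Han and Yagi [2] recently gave an information spectrum proof, adapting a diffuse–exceptional decomposition of Tan [3]. They observed that the multiple-access structure enters through a single estimate, on the inner products between the words of independent users. They also showed that this estimate breaks down for fully dependent inputs.

There is a physical case between these extremes. Transmitters that cannot communicate may share an entangled state, and each may produce its word by a measurement that depends on its message. Shared classical randomness changes nothing, because it can be fixed at its best value, but entanglement cannot be removed in this way. We ask what a small amount of it does to the information spectrum and to the strong converse.

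Entanglement between transmitters is known to increase the capacity of certain MACs built from nonlocal games [4], [5] or having state information [6]. Pereg, Deppe and Boche [7] gave general bounds and a regularized formula, and also considered rate-limited entanglement. Non-signaling assistance that includes the receiver is treated in [8], [9]. The closest quantitative result for the Gaussian MAC concerns a different resource: a cooperation facilitator of output rate $C_{\rm out}$ yields a gain of order at least $\sqrt{C_{\rm out}}$ [10]. We know of no earlier determination of the order of the gain at small entanglement rates, and of no earlier example in which EPR pairs between transmitters destroy the strong converse of a memoryless MAC.

### B. Contributions and Organization

Put $L\equiv\log(1/E)$ and $\zeta\equiv\sqrt{E/L}$. The main result, Theorem 3, gives the following gains in $\varepsilon$-sum capacity as $E\downarrow0$, with the channel and $\varepsilon$ fixed.

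| Error probability | Arbitrary states | Maximally entangled states |
|---|---|---|
| $\varepsilon=0$ | exact order $\zeta$ | at most $K(K-1)E$ |
| $0<\varepsilon<1/2$ | exact order $\zeta$ | at least $E^{1-\varepsilon+o(1)}$, and $o(\zeta)$ |
| $1/2<\varepsilon<1$ | exact order $\zeta$ | exact order $\zeta$ |

- Sec. II defines the model and extends the two fundamental lemmas of [2] to entangled transmitters.
- Sec. III proves the lower bounds (Theorem 1).
- Sec. IV bounds the information spectrum of every input produced from a state of small rate (Theorem 2).
- Sec. V combines these results and deduces the failure of the strong converse (Theorem 3 and Corollary 1).

Secs. VI and VII discuss related work and the questions left open.

### C. How to Read This Paper

Secs. III and IV are independent of each other. The failure of the strong converse needs only Theorem 1, inequality (12) and Lemma 7(c).

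The idea behind the codes is as follows. A weakly entangled pair of qubits creates a correlation of order $\sqrt q$ between two inputs, at an entropy cost of only $q\log(1/q)$. Positive correlation raises the received power. A maximally entangled state can imitate $n$ such pairs, but only up to a random phase $t$ common to the whole block, and the correlation is then proportional to $\cos t$. The receiver thus sees a mixed channel, as in [11], and the error probability is an outage probability. Using several harmonics of $t$ makes the outage probability as small as desired, at the price of a smaller gain.

### D. Notation

We use natural logarithms, $\mathrm i=\sqrt{-1}$ and $[1:K]=\{1,\dots,K\}$. For nonempty $\mathcal S\subseteq[1:K]$, the symbols $P_{\mathcal S}$ and $R_{\mathcal S}$ denote sums over $\mathcal S$, $M_{\mathcal S}$ denotes a product, and $X_{\mathcal S}$ denotes a subtuple. Differential entropy is $h$ and divergence is $D$. The symbols $o_n(1)$ and $o(n)$ refer to $n\to\infty$ at fixed $E$. Asymptotic symbols that do not involve $n$ refer to $E\downarrow0$.

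## II. Two Fundamental Lemmas for Entangled Transmitters

### A. The Model

The channel is
$$Z^n=X_1^n+\dots+X_K^n+V^n,\qquad V^n\sim\mathcal N(0,NI_n),$$
with $K\ge2$, $N>0$, transition density $W^n$, and powers $P_1\ge\dots\ge P_K>0$. Put
$$\mathsf C_{\mathcal S}\equiv\frac12\log\Bigl(1+\frac{P_{\mathcal S}}N\Bigr),\qquad
\theta\equiv\frac{\sqrt{P_1P_2}}{N+P_{[1:K]}},\qquad
\Theta_{\mathcal S}\equiv\sum_{j<k\ \text{in}\ \mathcal S}\sqrt{\frac{P_k}{N+P_{\mathcal S}}}.$$
We write $\mathsf C$ and $\Theta$ when $\mathcal S=[1:K]$. The classical capacity region is $\Pi_{\boldsymbol P}=\{\boldsymbol R\ge0:R_{\mathcal S}\le\mathsf C_{\mathcal S}\text{ for all }\mathcal S\}$.

A *state* is a unit vector $\psi\in\mathcal H_1\otimes\dots\otimes\mathcal H_K$, where each space is finite-dimensional. We call it *maximally entangled* if each one-user marginal is a multiple of a projection. Any collection of EPR pairs has this property. A sequence of states, one for each $n$, has *rate $E$* if $\log\dim\mathcal H_k\le nE+o(n)$ for all $k$.

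A *measurement* of user $k$ is a finite family of positive semidefinite operators $\Lambda_{k,x}$ on $\mathcal H_k$ with sum $I$, indexed by words $x\in\mathbb R^n$ with $\|x\|^2\le nP_k$. A state and one measurement per user define an *assisted input*, with law
$$P_{X^n}(x_1,\dots,x_K)=\langle\psi,(\Lambda_{1,x_1}\otimes\dots\otimes\Lambda_{K,x_K})\psi\rangle .$$
Its information densities are
$$\iota^n_{\mathcal S}\equiv\frac1n\log\frac{W^n(Z^n\mid X^n_{[1:K]})}{P_{Z^n|X^n_{\mathcal S^c}}(Z^n\mid X^n_{\mathcal S^c})}.$$

An *assisted code* consists of a state, a measurement for each user $k$ and each message in $[1:M_k]$, and disjoint decoding regions in $\mathbb R^n$. Each user transmits its outcome. The messages are independent and uniform, and $\varepsilon_n$ is the average error probability. Averaging each user's measurements over its messages gives the assisted input *induced* by the code.

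**Definition 1.** A tuple $\boldsymbol R$ is *$\varepsilon$-achievable at rate $E$* if there are assisted codes with states of rate $E$ such that $\limsup\varepsilon_n\le\varepsilon$ and $\liminf\frac1n\log M_k\ge R_k$ for all $k$. The *gain* $\Delta(\varepsilon,E)$ is the supremum of $R_{[1:K]}-\mathsf C$ over these tuples. The gain $\Delta_{\rm me}(\varepsilon,E)$ is defined in the same way with maximally entangled states. In either model, the capacity region is the closure of the set of $0$-achievable tuples. The *strong converse property* means that $\varepsilon_n\to1$ for all codes at every tuple outside this region. □

**Remark 1 (On the model).** The error probability is affine in the density operator, so mixtures of the permitted states add nothing. Measurements with infinitely many outcomes also add nothing, since the outcomes can be rounded toward zero on a fine grid. □

### B. The Two Lemmas

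Both lemmas are proved in the appendices.

**Lemma 1 (Direct lemma).** For every assisted input, all $M_1,\dots,M_K$ and all $\gamma>0$, there is an assisted code with the same state such that
$$\varepsilon_n\le\Pr\Bigl\{\iota^n_{\mathcal S}\le\frac1n\log M_{\mathcal S}+\frac2n\sum_k\log\dim\mathcal H_k+3\gamma\ \text{ for some }\mathcal S\Bigr\}+2^{K+1}e^{-n\gamma}. \tag{1}$$

**Lemma 2 (Converse lemma).** For every assisted code, every nonempty $\mathcal S$ and every $\gamma>0$, the induced input satisfies
$$\varepsilon_n\ge\Pr\Bigl\{\iota^n_{\mathcal S}\le\frac1n\log M_{\mathcal S}-\gamma\Bigr\}-e^{-n\gamma}. \tag{2}$$

## III. Achievability

**Theorem 1 (Achievable gains).** As $E\downarrow0$, the following hold.

(a) $\Delta(0,E)\ge(2\theta-o(1))\zeta$.

(b) If $1/2<\varepsilon<1$, then $\Delta_{\rm me}(\varepsilon,E)\ge(2\theta|\cos\pi\varepsilon|-o(1))\zeta$.

(c) If $0<\alpha<\min\{\varepsilon,1/2\}$, then $\Delta_{\rm me}(\varepsilon,E)\ge E^{1-\alpha}$ for all sufficiently small $E$.

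*Proof:* Fix integers $1\le a\le b$ and a trigonometric polynomial
$$\varphi(t)=\sum_{j=a}^bc_j\cos(jt+t_j),\qquad c_j\ge0,\quad\sum_jc_j=1 .$$
Suppose that $y>0$ and that $\{t:\varphi(t)\le y\}$ occupies at most a fraction $\varepsilon$ of the circle. Steps 1–4 prove
$$\Delta_{\rm me}(\varepsilon,E)\ge(2\theta y-o(1))\,(E/L)^{b/(a+b)}. \tag{3}$$
Put $\delta\equiv(1-L^{-1/2})E/L$. For small $E$ we have $\delta\log(e/\delta)<E$.

*Step 1 (One channel use).* Let $\mu$ be the law of $m^{-1/2}$ times a sum of $m$ independent uniform signs. It is symmetric, with variance $1$ and fourth moment at most $3$. With $v_u=|0\rangle+u|1\rangle$, the operators $\mu(u)v_uv_u^*$ sum to the identity on a qubit.

Users 1 and 2 apply this measurement to $\sqrt{1-q}\,|00\rangle+e^{\mathrm i\vartheta}\sqrt q\,|11\rangle$. Their outcomes $(Y_1,Y_2)$ have the law
$$\mu(u_1)\mu(u_2)\bigl[1-q+qu_1^2u_2^2+2\sqrt{q(1-q)}\,u_1u_2\cos\vartheta\bigr]. \tag{4}$$
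The $\chi^2$-divergence of (4) from $\mu\times\mu$ is at most $8q^2+4q\le12q$. Hence $12q$ also bounds its divergence from $\mu\times\mu$ and the mutual information $I(Y_1;Y_2)$.

Users $k=1,2$ send $X_k=\sqrt{(1-\delta)P_k/(1+2q)}\,Y_k$. The others send $X_k=\sqrt{(1-\delta)P_k}\,Y_k$, with independent $Y_k\sim\mu$. Thus $\mathbb EX_k^2\le(1-\delta)P_k$ for all $k$.

Let $\theta_{\mathcal S}=\sqrt{P_1P_2}/(N+P_{\mathcal S})$ if $1,2\in\mathcal S$, and let $\theta_{\mathcal S}=0$ otherwise. We claim that, for small $q$ and $\delta$ and sufficiently large $m$, uniformly in $\vartheta$,
$$I(X_{\mathcal S};Z\mid X_{\mathcal S^c})\ge\mathsf C_{\mathcal S}+2\theta_{\mathcal S}\sqrt q\cos\vartheta-O(q+\delta). \tag{5}$$

Write $Z_{\mathcal S}=\sum_{k\in\mathcal S}X_k+V$. The left side of (5) is at least $I(X_{\mathcal S};Z_{\mathcal S})-12q$. Suppose first that $\mu$ is replaced by $\mathcal N(0,1)$. By data processing, $Z_{\mathcal S}$ is within divergence $12q$ of a centered Gaussian, and therefore of the Gaussian with its own variance. Hence
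$$I(X_{\mathcal S};Z_{\mathcal S})\ge\tfrac12\log(\operatorname{Var}Z_{\mathcal S}/N)-12q=\mathsf C_{\mathcal S}+2\theta_{\mathcal S}\sqrt q\cos\vartheta-O(q+\delta),$$
because $\mathbb EY_1Y_2=2\sqrt{q(1-q)}\cos\vartheta$ and $\mathbb EY_1^2=\mathbb EY_2^2=1+2q$.

As $m\to\infty$, the law (4) converges weakly to its Gaussian version. Mutual information is weakly lower semicontinuous, and $\vartheta$ ranges over a compact set. The additional loss is therefore at most $\delta$ for large $m$, which proves (5).

*Step 2 (Several harmonics).* Define $r$ by $r^{(a+b)/2}=\delta$. For $a\le j\le b$ put
$$q_j\equiv\frac{r^j}{1+r^j},\qquad f_j\equiv c_jr^{(b-j)/2}.$$
Given a phase $t$, use Step 1 with $q=q_j$ and $\vartheta=jt+t_j$ in $\lfloor nf_j\rfloor$ time slots, which we call slots of type $j$. In the remaining slots use $q=0$, which needs no qubits. Let $\Psi_t$ be the resulting product of two-qubit states.

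We have $\sum_jf_jq_j\le\delta$ and $f_j\sqrt{q_j}=c_jr^{b/2}+O(f_jq_j)$. Averaging (5) over the slots shows that, given $t$, the mean of $\iota^n_{\mathcal S}$ is at least
$$\mathsf C_{\mathcal S}+2\theta_{\mathcal S}\,\delta^{b/(a+b)}\varphi(t)-O(\delta)-o_n(1). \tag{6}$$
The input letters are bounded, so the single-letter densities have uniformly bounded variances. Thus $\iota^n_{\mathcal S}$ concentrates around its mean, uniformly in $t$. Likewise, the probability of violating a power constraint tends to zero.

*Step 3 (Maximally entangled states).* Index the Schmidt basis of $\Psi_t$ by binary strings $s$, and let $w(s)$ be the sum of the types of the slots in which $s$ has a one. The squared Schmidt coefficients are $p(s)=p(0)r^{w(s)}$. Grouping strings by weight gives
$$\Psi_t=\sum_{w=0}^{bn}\sqrt{p_w}\,e^{\mathrm iwt}\,\Phi_w,$$
where each $\Phi_w$ with $p_w>0$ is maximally entangled. Its Schmidt rank $d_w$ is at most $1/p(s)$ for any $s$ of weight $w$. If $t$ is uniform on $bn+1$ equally spaced points of the circle, then
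$$\mathbb E_t\,\Psi_t\Psi_t^*=\sum_wp_w\,\Phi_w\Phi_w^*. \tag{7}$$

Put $\delta_j=r^{(b+j)/2}\le\delta$. The binary entropy of $q_j$ is at most $r^j\log(e/r^j)$, and $r^j\ge\delta_j$. The entropy rate of $p$ is therefore at most
$$\sum_jc_j\delta_j\log(e/\delta_j)\le\delta\log(e/\delta)<E.$$
By the law of large numbers, with probability tending to one we have $p(s)\ge e^{-nE}$, and hence $d_w\le e^{nE}$.

*Step 4 (Coding).* We use two facts about sequences of input laws.

- Conditioning the input on a variable $J$ with polynomially many values changes each $\iota^n_{\mathcal S}$ by $o_n(1)$ in probability. Indeed, up to sign, $n$ times the change is the information density of $J$ and $Z^n$ given $X^n_{\mathcal S^c}$. Its absolute mean is at most $H(J)+2$.
- Changing the input law by $o_n(1)$ in total variation also changes each $\iota^n_{\mathcal S}$ by $o_n(1)$ in probability. Indeed, the likelihood ratios for $(X^n_{\mathcal S^c},Z^n)$ and for $X^n_{\mathcal S^c}$ tend to one in probability.

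The second fact allows us to replace every word that violates its power constraint by $0$. By (7), a single input law is both a mixture over $t$ and a mixture over $w$. We apply the first fact once with $J=t$ and once with $J=w$.

Take $M_k=\lceil e^{nR_k}\rceil$, where
$$R_k=\frac{P_k}{P_{[1:K]}}\Bigl(\mathsf C+2\theta y\,\delta^{b/(a+b)}-5E\Bigr).$$
For small $E$, large $n$ and $\varphi(t)>y$, the quantity (6) exceeds $R_{\mathcal S}+\frac92E$ for every $\mathcal S$. For the full set this holds because $\delta=o(E)$. For proper subsets it holds because $\mathsf C_{\mathcal S}>\mathsf CP_{\mathcal S}/P_{[1:K]}$, by strict concavity of the logarithm.

Consequently, we can choose $w=w_n$ with $d_w\le e^{nE}$ such that the input produced from $\Phi_w$ satisfies
$$\Pr\{\iota^n_{\mathcal S}\le R_{\mathcal S}+\tfrac{17}4E\text{ for some }\mathcal S\}\le\varepsilon+o_n(1).$$
Compress the two measurements to the $d_w$-dimensional supports of $\Phi_w$. The dimension term in (1) is then at most $4E$, and Lemma 1 with $\gamma=E/20$ proves (3).

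*Step 5 (Choice of $\varphi$).* For (b), take $a=b=1$, $\varphi(t)=\cos t$ and $y=-\cos\pi\varepsilon$.

For (c), choose $a,b$ with $\alpha<a/(a+b)<\min\{\varepsilon,1/2\}$, and let $\varphi$ be a multiple of
$$\sin\frac{(a+b)t}2\ \prod_{u=1}^{b-a}\sin\Bigl(\frac t2-\frac{\pi u}{a+b}\Bigr).$$
Its frequencies are integers between $a$ and $b$. Its zeros cut the circle into $a+b$ equal arcs. Exactly $b-a$ consecutive zeros are double, and the others are simple. Thus $b-a+1$ consecutive arcs carry the same sign, which we make positive, and the remaining $2a-1$ arcs alternate in sign.

Exactly $a$ arcs are therefore negative. Since $a/(a+b)<\varepsilon$, a suitable $y>0$ exists. Since $b/(a+b)<1-\alpha$, (3) gives (c).

For (a), take $a=b=1$, $\varphi(t)=\cos t$, and fix $t=0$. Project $\Psi_0$ onto the strings with $p(s)\ge e^{-nE}$ and normalize. This state has rate $E$, and its input law differs from that of $\Psi_0$ by $o_n(1)$ in total variation. By (6), the second fact of Step 4 and Lemma 1, the above rates with $y=1$ are $0$-achievable. □

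**Remark 2 (EPR pairs suffice).** The codes in (b) and (c) use one maximally entangled state of rank $d\le e^{nE}$ between users 1 and 2. They can obtain it from $\lceil\log_2(nd)\rceil$ EPR pairs without communication. Each divides the computational basis into blocks of size $d$ and measures the block index, which fails with probability at most $1/n$. The decomposition by weights in Step 3 is a variant of the Schmidt projection of [12]. Sign problems like that of Step 5 are classical; see [13], [14]. □

## IV. An Upper Bound on the Spectral-Sup Rates

### A. The Bound

**Theorem 2 (Spectral-sup bound).** There are constants $c_0,E_0>0$, depending only on $K$, with the following property. If $0<E<E_0$, every sequence of assisted inputs of rate $E$ satisfies, for every nonempty $\mathcal S$,
$$\operatorname*{p-lim\,sup}_{n\to\infty}\ \iota^n_{\mathcal S}\le\mathsf C_{\mathcal S}+\kappa_{\mathcal S},\qquad\kappa_{\mathcal S}\equiv(2\Theta_{\mathcal S}+c_0L^{-1/2})\zeta. \tag{8}$$

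*Roadmap of the proof.* Sec. IV-B extracts a diffuse part from each user's word and bounds $\iota^n_{\mathcal S}-\mathsf C_{\mathcal S}$ by the cross term $\xi$ of these parts. This holds for arbitrarily dependent inputs. Sec. IV-C shows that, to leading order, the cross term comes only from transitions between eigenvalues of a local state whose ratio is close to $1/E$. Sec. IV-D deduces that $\xi$ is asymptotically bounded by $\kappa_{\mathcal S}$, and that its law is nearly symmetric for maximally entangled states.

Throughout the section, $\mathcal S$ is fixed, $\sigma^2\equiv N+P_{\mathcal S}$ and $\beta_k\equiv P_k/\sigma^2<1$. Sums over users run over $\mathcal S$, and we omit the superscript $n$ on random vectors.

### B. Reduction to a Cross Term

Let $X$ be a finitely supported random vector in $\mathbb R^n$. We call a map $g$ on its support *diffuse* if $g(X)=\mathbb E[G\mid X]$ for some standard Gaussian vector $G$ coupled with $X$.

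**Lemma 3 (Diffuse part).** If $\|X\|^2\le nP$, there are a diffuse map $g$ and real functions $f$ and $r$ such that, for all $x$ in the support and all $z\in\mathbb R^n$,
$$\langle x,z\rangle\le\sigma\langle g(x),z\rangle-\frac\sigma2\|g(x)\|^2+\frac{nP}{2\sigma}+f(z)-r(x). \tag{9}$$
For standard Gaussian $G$, both $f(G)$ and $r(X)$ have mean zero and variance at most $nP$. Moreover,
$$\|g(x)\|^2\le nP/\sigma^2-2r(x)/\sigma. \tag{10}$$

*Proof:* The diffuse maps form a compact convex set, being a continuous affine image of the set of couplings. Let $g$ minimize $\mathbb E\|X-\sigma g(X)\|^2$ over this set, let $G^*$ realize $g$, and put $e(x)=x-\sigma g(x)$. Optimality gives
$$\mathbb E\langle e(X),G\rangle\le\mathbb E\langle e(X),G^*\rangle=\mathbb E\langle e(X),g(X)\rangle$$
for every coupling of $X$ with a standard Gaussian $G$. The independent coupling shows that the right side is nonnegative. Expanding $\|X\|^2$ then gives $\mathbb E\|e(X)\|^2\le nP$.

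The pair $(X,G^*)$ is thus an optimal coupling for the gain $\langle e(x),z\rangle$. By Kantorovich duality [15, Theorem 5.10], there are numbers $b(x)$ such that
$$f(z)\equiv\max_x\,[\langle e(x),z\rangle-b(x)]$$
satisfies $f(G^*)=\langle e(X),G^*\rangle-b(X)$ almost surely. Shift $b$ so that $\mathbb Ef(G^*)=0$. Since $\nabla f(G^*)=e(X)$ almost surely, the Gaussian Poincaré inequality gives $\mathbb Ef(G^*)^2\le nP$.

Put $r(x)=\mathbb E[f(G^*)\mid X=x]=\langle e(x),g(x)\rangle-b(x)$. It has the stated moments, and
$$\langle e(x),z\rangle\le f(z)-r(x)+\langle e(x),g(x)\rangle .$$
Now (9) follows from $2\sigma\langle e(x),g(x)\rangle\le\|x\|^2-\sigma^2\|g(x)\|^2$. Averaging (9) over a standard Gaussian $z$ gives (10). □

Apply Lemma 3 to each $X_k$, obtaining $g_k,f_k,r_k$, and define
$$\xi\equiv\frac1n\sum_{j<k}\langle g_j(X_j),g_k(X_k)\rangle,\qquad Z_{\mathcal S}\equiv\sum_kX_k+V .$$

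**Lemma 4 (The cross term bounds the spectrum).** For finitely supported inputs that satisfy the power constraints, with any joint law, and for every $\gamma>0$,
$$\Pr\{\iota^n_{\mathcal S}>\mathsf C_{\mathcal S}+\xi+\gamma\}\to0, \tag{11}$$
$$h(Z_{\mathcal S})\le\tfrac n2\log(2\pi e\sigma^2)+n\,\mathbb E\xi. \tag{12}$$

*Proof:* Sum (9) over the users and add $\langle V,z\rangle$. Then use $\langle u,z\rangle\le\frac12\|u\|^2+\frac12\|z\|^2$ with $u=\sum_kg_k(X_k)+V/\sigma$. This gives
$$\frac{\langle Z_{\mathcal S},z\rangle}\sigma\le\frac{\|z\|^2+n}2+n\xi+\Upsilon+\frac1\sigma\sum_kf_k(z), \tag{13}$$
where
$$\Upsilon\equiv\frac{\|V\|^2-nN}{2\sigma^2}+\frac1\sigma\sum_k\bigl(\langle g_k(X_k),V\rangle-r_k(X_k)\bigr).$$
By Lemma 3 and the independence of the noise, $\mathbb E\Upsilon=0$ and $\mathbb E\Upsilon^2=O(n)$.

Talagrand's inequality [16] states that every random vector $Y$ in $\mathbb R^n$ can be coupled with a standard Gaussian $G$ so that $\mathbb E\|Y-\sigma G\|^2\le2\sigma^2D(P_Y\|\mathcal N(0,\sigma^2I_n))$. When $Y$ has finite entropy and second moment, this reads
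$$h(Y)\le\tfrac n2\log(2\pi e\sigma^2)+\mathbb E\langle Y,G\rangle/\sigma-n .$$
Apply it to the law of $Z_{\mathcal S}$ conditioned on an event $\mathcal E$ of probability $\eta>0$, and put $z=G$ in (13). The vector $G$ is standard Gaussian under the conditional law, so
$$h(Z_{\mathcal S}\mid\mathcal E)\le\tfrac n2\log(2\pi e\sigma^2)+\mathbb E[n\xi+\Upsilon\mid\mathcal E]. \tag{14}$$
The sure event gives (12).

Next let $p$ be the density of $Z_{\mathcal S}$, and take
$$\mathcal E=\bigl\{-\tfrac1n\log p(Z_{\mathcal S})>\tfrac12\log(2\pi e\sigma^2)+\xi+\gamma\bigr\}.$$
The conditional density is at most $p/\eta$, so $h(Z_{\mathcal S}\mid\mathcal E)\ge\mathbb E[-\log p(Z_{\mathcal S})\mid\mathcal E]+\log\eta$. With (14), this gives
$$n\gamma\le\log(1/\eta)+\sqrt{\mathbb E\Upsilon^2/\eta},$$
and hence $\eta\to0$.

Finally, $\frac1n\log W^n(Z\mid X)\to-\frac12\log(2\pi eN)$ in probability. A change of measure gives
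$$\Pr\{P_{Z|X_{\mathcal S^c}}(Z\mid X_{\mathcal S^c})<e^{-n\gamma}p(Z_{\mathcal S})\}\le e^{-n\gamma}.$$
These three estimates prove (11) with $3\gamma$ in place of $\gamma$, which suffices. □

If $|\mathcal S|=1$, then $\xi=0$ and Theorem 2 follows. From now on, $|\mathcal S|\ge2$.

### C. Matrix Elements of the Cross Term

We make the measurements projective by the local isometries $v\mapsto\sum_x\Lambda_{k,x}^{1/2}v\otimes|x\rangle$, and keep the notation $\psi$ and $\Lambda_{k,x}$. The nonzero eigenvalues of the marginals of $\psi$ do not change. Let $\nu_k$ be the law of $X_k$, set $g_k=0$ off its support, and put
$$A_{k,i}\equiv\sum_xg_k(x)_i\,\Lambda_{k,x}\quad(1\le i\le n),\qquad\Xi\equiv\frac1n\sum_{j<k}\sum_iA_{j,i}A_{k,i}.$$
These operators commute, and the law of $\Xi$ in the state $\psi$ is the law of $\xi$.

**Lemma 5 (Entropy bound).** Let $\Omega=\sum_a\lambda_a|a\rangle\langle a|$, with all $\lambda_a>0$, be the spectral decomposition of a density operator of user $k$. Put $p(x)=\operatorname{tr}\Omega\Lambda_{k,x}$. Then
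$$\sum_i\sum_{a,b}|\langle a|A_{k,i}|b\rangle|^2\min\{\lambda_a,\lambda_b\}\max\Bigl\{1,\Bigl|\log\frac{\lambda_a}{\lambda_b}\Bigr|\Bigr\}\le2\bigl[\log\operatorname{rank}\Omega+D(p\|\nu_k)\bigr]. \tag{15}$$

*Proof:* We drop $k$, assume $p\ll\nu$, and work on the support of $\Omega$. Put $\tau_x=\Omega^{1/2}\Lambda_x\Omega^{1/2}/\nu(x)$. If $X\sim\nu$ and $G$ realizes the diffuse map $g$, then
$$\mathbb E\tau_X=\Omega,\qquad\mathbb E[G_i\tau_X]=\Omega^{1/2}A_i\Omega^{1/2}.$$

The function $\mathsf F(\tau)=\operatorname{tr}\tau\log\tau$ is convex. Its second derivative in a Hermitian direction $B$ is
$$\mathsf H(\tau,B)=\int_0^\infty\operatorname{tr}B(\tau+s)^{-1}B(\tau+s)^{-1}\,ds .$$
By Lieb's theorem [17], $\mathsf H$ is jointly convex in $(\tau,B)$ for positive definite $\tau$. Taylor's formula therefore gives, when $\tau\pm B$ are positive definite,
$$\tfrac12[\mathsf F(\tau+B)+\mathsf F(\tau-B)]-\mathsf F(\tau)\ge\tfrac12\mathsf H(\tau,B). \tag{16}$$

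Let $\epsilon_1,\dots,\epsilon_{nm}$ be independent uniform signs, coupled with $X$ in any way. The martingale $\mathbb E[\tau_X\mid\epsilon_1,\dots,\epsilon_u]$ has increments $\epsilon_uB_u$. Here $B_u$ depends only on the earlier signs, and $\mathbb EB_u=\mathbb E[\epsilon_u\tau_X]$. Apply (16) to each increment, and then use the convexity of $\mathsf F$ and $\mathsf H$. We obtain
$$\mathbb E\mathsf F(\tau_X)-\mathsf F(\Omega)\ge\tfrac12\sum_u\mathsf H(\Omega,\mathbb E[\epsilon_u\tau_X]).$$
Singular $\tau_x$ are covered by using $(1-\eta)\tau_x+\eta\Omega$ and letting $\eta\downarrow0$.

Divide the signs into $n$ blocks of size $m$. By the central limit theorem, they can be coupled with $(X,G)$ so that the normalized block sums tend to $G_1,\dots,G_n$ in mean square as $m\to\infty$. The Cauchy–Schwarz inequality in each block then gives
$$\mathbb E\mathsf F(\tau_X)-\mathsf F(\Omega)\ge\tfrac12\sum_i\mathsf H(\Omega,\Omega^{1/2}A_i\Omega^{1/2})
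=\tfrac12\sum_{i,a,b}|\langle a|A_i|b\rangle|^2\lambda_a\lambda_b\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}.$$
For $\omega=\log(\lambda_a/\lambda_b)\ge0$, the weight in the last sum is $\lambda_b\,\omega/(1-e^{-\omega})$, read by continuity at $\omega=0$. This is at least $\lambda_b\max\{1,\omega\}$.

On the other side, $\mathsf F(\tau)\le\operatorname{tr}\tau\,\log\operatorname{tr}\tau$ gives $\mathbb E\mathsf F(\tau_X)\le D(p\|\nu)$. Also $-\mathsf F(\Omega)\le\log\operatorname{rank}\Omega$. □

Consider density operators $(\Omega_k)_{k\in\mathcal S}$, depending on $n$, with outcome laws $p_k$. We call them *admissible* if
$$\log\operatorname{rank}\Omega_k+D(p_k\|\nu_k)\le nE+o(n),\qquad\sum_xp_k(x)\|g_k(x)\|^2\le n\beta_k+o(n).$$
A vector is *dominated* if its reduced operator on user $k$ is at most $\Omega_k$ for each $k\in\mathcal S$. For an operator $Y$, let $\|Y\|_*$ be the supremum of $|\langle\phi',Y\phi\rangle|$ over dominated $\phi,\phi'$.

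**Lemma 6 (Size and sign reversal).** The constants in (8) can be chosen so that the following holds for $0<E<E_0$. Let $(\Omega_k)$ be admissible, and let $U=\bigotimes_k\Omega_k^{\mathrm i\pi/(2L)}$, with each factor extended by the identity on its kernel. Then
$$\|\Xi\|_*\le\kappa_{\mathcal S}+o_n(1),\qquad\|\Xi U+U\Xi\|_*\le c_0L^{-1/2}\zeta+o_n(1). \tag{17}$$

*Proof:* We omit terms $o_n(1)$. Dominated vectors lie in the supports of the $\Omega_k$, so we may compress all operators to these supports.

For an $n$-tuple $B$ of operators of user $k$, put $|B|^2=\frac1n\sum_i\operatorname{tr}\Omega_kB_i^*B_i$. For tuples of two different users, put $B\cdot B'=\frac1n\sum_iB_iB'_i$. The two tuples commute, so the Cauchy–Schwarz inequality gives
$$\|B\cdot B'\|_*\le\min\{|B|\,|B'^*|,\ |B^*|\,|B'|\}. \tag{18}$$

*Step 1 (Triangular parts).* Order the eigenvalues of $\Omega_k$ decreasingly. Write $A_{k,i}=T_{k,i}+T_{k,i}^*$, where $T_{k,i}$ is the upper triangular part with half of the diagonal. For $a\le b$ put $t_{ab}=\frac1n\sum_i|\langle a|T_{k,i}|b\rangle|^2$ and $\omega_{ab}=\log(\lambda_a/\lambda_b)$. Lemma 5 and admissibility give
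$$\sum t_{ab}\lambda_b\max\{1,\omega_{ab}\}\le E,\qquad\sum t_{ab}\lambda_a\le\beta_k. \tag{19}$$
In particular, $|T_k|^2=\sum t_{ab}\lambda_b\le E$ and $|T_k^*|^2=\sum t_{ab}\lambda_a\le\beta_k$.

Let $u=2\log L$. Split the entries as $T_k=T_k^-+T_k^0+T_k^+$, according to whether $\omega_{ab}<L-u$, $|\omega_{ab}-L|\le u$, or $\omega_{ab}>L+u$. Since $\lambda_a=\lambda_be^{\omega_{ab}}$, (19) gives
$$|(T_k^-)^*|^2\le L^{-2},\qquad|T_k^+|^2\le EL^{-2},\qquad|T_k^0|^2\le E/(L-u).$$

*Step 2 (Size).* By (18), $\|T_j\cdot T_k^*\|_*\le E\le L^{-1/2}\zeta$. Moreover,
$$T_j\cdot T_k-T_j^0\cdot T_k^0=(T_j^-+T_j^+)\cdot T_k+T_j^0\cdot(T_k^-+T_k^+).$$
By (18), each of the four terms on the right has seminorm at most $\sqrt E/L=L^{-1/2}\zeta$. With $Y=\sum_{j<k}T_j^0\cdot T_k^0$, we conclude that
$$\|\Xi-Y-Y^*\|_*=O(L^{-1/2}\zeta),\qquad\|Y\|_*\le\sum_{j<k}\sqrt{\beta_kE/(L-u)}. \tag{20}$$
This proves the first bound in (17).

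*Step 3 (Sign reversal).* Conjugation by $U$ multiplies the $(a,b)$ entry of $T^0_{k,i}$ by $e^{\mathrm i\pi\omega_{ab}/(2L)}=\mathrm i+O(u/L)$. Each term of $Y$ has two such factors, so (18) gives $\|UYU^*+Y\|_*=O(\zeta u/L)$.

Both $U$ and $U^*$ preserve the set of dominated vectors. Multiplication by either of them therefore preserves $\|\cdot\|_*$. The second bound now follows from (20), because $u/L=O(L^{-1/2})$. □

### D. The Limiting Law of the Cross Term

Call a word $x$ of user $k$ *good* if $\|g_k(x)\|^2\le n(\beta_k+n^{-1/4})$. By (10) and Chebyshev's inequality, all words are good with probability tending to one. On this event, $|\xi|\le K^2$ for large $n$. Hence every subsequence of the laws of $\xi$ has a weak limit point, supported in $[-K^2,K^2]$.

**Lemma 7 (Limiting law).** Let $0<E<E_0$, let $\mathsf Q$ be such a limit point, and write $\kappa=\kappa_{\mathcal S}$.

(a) $\mathsf Q$ is supported in $[-\kappa,\kappa]$.

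(b) If the states are maximally entangled, then $|\int(y/\kappa)^d\,\mathsf Q(dy)|\le c_dL^{-1/2}$ for every odd $d$. The constant $c_d$ depends only on $d$ and the channel.

(c) If the states are maximally entangled, then $\mathbb E\xi\le K(K-1)E+o_n(1)$. This part holds for every $E\ge0$.

*Proof:* We work along the subsequence defining $\mathsf Q$. Let $\psi^\circ$ be the projection of $\psi$ onto the good words, so that $\|\psi-\psi^\circ\|\to0$.

Let $F$ be a fixed real polynomial of degree $d$. The vector $F(\Xi)\psi^\circ$ has the following two properties.

- Its reduced operator on user $k$ has rank at most $(n+1)^de^{nE+o(n)}$. Indeed, its support lies in the span obtained from the support for $\psi^\circ$ by applying products of at most $d$ operators $A_{k,i}$.
- Its outcome measure for user $k$ is carried by good words, and is at most a constant independent of $n$ times $\nu_k$.

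*Part (a).* If $\int F^2d\mathsf Q>0$, the marginals of the normalized vector $F(\Xi)\psi^\circ$ are admissible, and they dominate it. By (17),
$$\Bigl|\int yF(y)^2\,\mathsf Q(dy)\Bigr|\le\kappa\int F^2\,d\mathsf Q .$$
By uniform approximation, this holds for every continuous $F$. Taking $F$ supported in $(\kappa,\infty)$, and then in $(-\infty,-\kappa)$, proves (a).

*Part (b).* Put $\phi_m=(\Xi/\kappa)^m\psi^\circ$ for $0\le m\le d$. By (a), $\|\phi_m\|\le1+o_n(1)$. Let $c=1+\sum_m\|\phi_m\|^2$, so that $c\le d+3$ for large $n$.

Let $\Omega_k$ be $1/c$ times the sum of the reduced operators of $\psi,\phi_0,\dots,\phi_d$ on user $k$. These operators are admissible, by the two properties above and the bound $\mathbb E\|g_k(X_k)\|^2\le n\beta_k$. They dominate each $\phi_m/\sqrt c$.

The marginal of $\psi$ is $\rho_k=\Pi_k/d_k$, where $\Pi_k$ is a projection of rank $d_k$. Put $\Gamma_k=cd_k\Omega_k$. Then $\Gamma_k\succeq\Pi_k$, so $\operatorname{tr}\rho_k\Gamma_k^{-1}\le1$, with the inverse taken on the support. Also $\operatorname{tr}\rho_k\Gamma_k\le c$. Since $(\log y)^2\le y+1/y$, for real $s$ we have
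$$\|(\Gamma_k^{\mathrm is}-I)\psi\|^2\le s^2\operatorname{tr}\rho_k(\log\Gamma_k)^2\le s^2(c+1).$$
Multiply the unitary $U$ of Lemma 6 by the phase $\prod_k(cd_k)^{\mathrm i\pi/(2L)}$, which does not affect (17). We then have
$$\|U\phi_0-\phi_0\|=\|U^*\phi_0-\phi_0\|\le O(1/L)+o_n(1). \tag{21}$$

Put $z_m=\langle\phi_m,U\phi_{d-m}\rangle$. For $0\le m<d$, (17) gives
$$z_m+z_{m+1}=\kappa^{-1}\langle\phi_m,(U\Xi+\Xi U)\phi_{d-m-1}\rangle=O(L^{-1/2})+o_n(1).$$
Since $d$ is odd, the alternating sum of these relations bounds $z_0+z_d$ in the same way. By (21), both $z_0$ and $z_d$ are within $O(1/L)+o_n(1)$ of $\langle\phi_0,\phi_d\rangle$. This inner product tends to $\int(y/\kappa)^d\,\mathsf Q(dy)$, which proves (b).

*Part (c).* Take $\Omega_k=\rho_k$ in Lemma 5. All its nonzero eigenvalues are equal, and $p=\nu_k$. The compressed tuple $A_k$ therefore satisfies $|A_k|^2\le2E+o_n(1)$. By (18), each pair of users contributes at most $2E+o_n(1)$ to $\mathbb E\xi=\langle\psi,\Xi\psi\rangle$. □

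*Proof of Theorem 2:* By Lemma 7(a), $\Pr\{\xi>\kappa_{\mathcal S}+\gamma\}\to0$ for every $\gamma>0$. Now apply (11). □

## V. The Gain and the Failure of the Strong Converse

**Theorem 3 (Gain at small entanglement rates).** Fix $K\ge2$, the powers, the noise variance and $\varepsilon$, and let $E\downarrow0$.

(a) For $0\le\varepsilon<1$,
$$(2\theta-o(1))\zeta\le\Delta(\varepsilon,E)\le(2\Theta+o(1))\zeta .$$

(b) $\Delta_{\rm me}(0,E)\le K(K-1)E$. This part holds for every $E\ge0$.

(c) For $0<\alpha<\varepsilon<1/2$, we have $\Delta_{\rm me}(\varepsilon,E)\ge E^{1-\alpha}$ for all small $E$, and $\Delta_{\rm me}(\varepsilon,E)=o(\zeta)$.

(d) For $1/2<\varepsilon<1$,
$$(2\theta|\cos\pi\varepsilon|-o(1))\zeta\le\Delta_{\rm me}(\varepsilon,E)\le(2\Theta+o(1))\zeta .$$

*Proof:* The lower bounds are Theorem 1. For the upper bounds, take $\mathcal S=[1:K]$ and the inputs induced by codes that $\varepsilon$-achieve a tuple with sum $R$.

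For (b), Fano's inequality and (12) give
$$(1-\varepsilon_n)\log M_{[1:K]}\le\log2+h(Z)-h(V)\le\log2+n\mathsf C+n\,\mathbb E\xi,$$
and Lemma 7(c) completes the proof.

In the other cases, (2) and (11) give $\liminf_n\Pr\{\xi\ge R-\mathsf C-\gamma\}\ge1-\varepsilon$ for every $\gamma>0$. Hence every limit point $\mathsf Q$ satisfies
$$\mathsf Q\bigl([R-\mathsf C,\infty)\bigr)\ge1-\varepsilon. \tag{22}$$
Lemma 7(a) then gives $R-\mathsf C\le\kappa$, which proves (a) and (d).

For (c), fix $0<\eta<1$, and let $F$ be the odd function equal to $\min\{y/\eta,1\}$ for $y\ge0$. If $R-\mathsf C\ge\eta\kappa$, then (22) gives
$$\int F(y/\kappa)\,\mathsf Q(dy)\ge1-2\varepsilon>0.$$
On $[-1,1]$, however, $F$ is a uniform limit of odd polynomials. By Lemma 7(a) and (b), the integral tends to zero as $E\downarrow0$, uniformly over the codes. Thus $\Delta_{\rm me}(\varepsilon,E)\le\eta\kappa$ for all small $E$, and $\eta$ was arbitrary. □

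**Corollary 1 (Strong converse).** Fix any Gaussian MAC with $K\ge2$ users and positive powers.

(a) With states of rate $0$, the capacity region is $\Pi_{\boldsymbol P}$ and the strong converse property holds.

(b) For every $0<\varepsilon<1$ there is $E(\varepsilon)>0$ such that
$$\Delta_{\rm me}(\varepsilon,E)>\Delta_{\rm me}(0,E)\qquad\text{for }0<E<E(\varepsilon).$$
In particular, the strong converse property fails for maximally entangled states of every sufficiently small positive rate. The same is true when only EPR pairs between users 1 and 2 are allowed.

*Proof:* A sequence of rate $0$ has rate $E$ for every $E>0$. Theorem 2 therefore bounds its spectral-sup rates by $\mathsf C_{\mathcal S}$, and Lemma 2 gives $\varepsilon_n\to1$ outside $\Pi_{\boldsymbol P}$. Classical codes achieve $\Pi_{\boldsymbol P}$, which proves (a). Part (b) follows from Theorem 1(c), Theorem 3(b) and Remark 2, because $E^{1-\alpha}/E\to\infty$. □

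**Remark 3 (The constants).** For $K=2$, the two constants in Theorem 3(a) have ratio $\Theta/\theta=\sqrt{1+(P_2+N)/P_1}$. It tends to $1$ when the stronger user dominates, and to $\sqrt2$ for equal powers at high signal-to-noise ratio. □

## VI. Discussion

**Remark 4 (Relation to earlier methods).** The decomposition in [2], [3] is linear and controls second moments, which suffices for independent inputs. Lemma 3 replaces it by a projection onto the vectors dominated by a Gaussian in the convex order. Such projections were studied by Gozlan and Juillet [18]. Talagrand's inequality was used in a multiuser converse by Polyanskiy and Wu [19].

Lemma 5 is a matrix version of the entropic level-one inequality [20], and is related to the matrix-valued hypercontractive inequality of [21]. The scale $\sqrt{E/\log(1/E)}$ is also that of the largest normalized adjacency eigenvalue of a subset of the Boolean cube of size $e^{nE}$ [22].

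Lemma 1 uses the dimension count of Davies [23]. It lets the message select the extrinsic part of a measurement, in the sense of Winter [24]. □

**Remark 5 (A link of rate zero).** Maximally entangled states are not optimal for every Bell inequality [25]. Converting them to other states requires communication [26], [27], but $o(n)$ bits suffice for a tensor power [28].

The state in Theorem 1(a) is asymptotically a tensor power with entanglement entropy below $E$ per copy. So, with EPR pairs at a small rate $E$, a link of rate zero between users 1 and 2 raises the vanishing-error gain from at most $K(K-1)E$ to at least $(2\theta-o(1))\zeta$. The link is needed only before the messages arrive. □

## VII. Concluding Remarks

On the Gaussian MAC, entanglement at a small rate $E$ increases the sum capacity by an amount of order $\sqrt{E/\log(1/E)}$. EPR pairs attain this order at error probabilities above $1/2$, and do not attain it below $1/2$. They give a superlinear gain at every positive error probability, but at most a linear gain at vanishing error probability.

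Three questions are not settled here. First, we do not know whether $E^{1-\varepsilon+o(1)}$ is the true order of $\Delta_{\rm me}(\varepsilon,E)$ for $0<\varepsilon<1/2$. Second, we do not know whether $\Delta_{\rm me}(0,E)$ is zero. Third, our results do not decide the strong converse for arbitrary states of positive rate, or for EPR pairs at large rates.

## Appendix A: Proof of Lemma 1

Let $D_k=\dim\mathcal H_k$, and discard the outcomes with $\Lambda_{k,x}=0$. The nonnegative vectors $u=(u(x))_x$ with $\sum_xu(x)\Lambda_{k,x}=I$ form a polytope defined by $D_k^2$ real equations. Each vertex therefore has at most $D_k^2$ nonzero entries, and it defines the measurement $\{u(x)\Lambda_{k,x}\}_x$.

The all-ones vector lies in the polytope, so it is the mean of a random vertex $U_k$. Take $U_1,\dots,U_K$ independent, and let user $k$ apply the measurement $U_k$. The joint law of settings and outcomes is
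$$P_{X}(x)\prod_kP_{U_k}(u_k)\,u_k(x_k).$$
Thus $X$ has the given input law, and each $U_k$ can be generated from $X_k$ alone. In particular, $P_{Z|U_{\mathcal S^c}X_{\mathcal S^c}}=P_{Z|X_{\mathcal S^c}}$.

Given $U$, the tuple $X$ takes at most $\prod_kD_k^2$ values. Hence, except with probability at most $e^{-n\gamma}$,
$$P_{Z|U}(Z\mid U)\ge P_{X|U}(X\mid U)\,W^n(Z\mid X)\ge e^{-n\gamma}\,W^n(Z\mid X)\prod_kD_k^{-2}.$$
For each $\mathcal S$, a change of measure gives, except with probability at most $e^{-n\gamma}$,
$$P_{Z|U_{\mathcal S^c}}(Z\mid U_{\mathcal S^c})\le e^{n\gamma}P_{Z|X_{\mathcal S^c}}(Z\mid X_{\mathcal S^c}).$$
Outside these events, the densities $\tilde\iota^n_{\mathcal S}$ of the ordinary MAC $P_{Z|U}$ satisfy
$$\tilde\iota^n_{\mathcal S}\ge\iota^n_{\mathcal S}-\frac2n\sum_k\log D_k-2\gamma .$$

By [2, Lemma 1], every MAC with independent inputs has a code with error probability at most
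$$\Pr\{\tilde\iota^n_{\mathcal S}\le\tfrac1n\log M_{\mathcal S}+\gamma\text{ for some }\mathcal S\}+(2^K-1)e^{-n\gamma}.$$
A code for $P_{Z|U}$ assigns a measurement to each message, so it is an assisted code. This proves (1). □

## Appendix B: Proof of Lemma 2

Let $\mathcal D_{\boldsymbol j}$ be the decoding region of the message tuple $\boldsymbol j$, and let $P(x\mid\boldsymbol j)$ be the law of the words given $\boldsymbol j$. The measurements are local, so the marginal $P(x_{\mathcal S^c}\mid\boldsymbol j)$ depends only on $\boldsymbol j_{\mathcal S^c}$.

On the event in (2), $W^n(z\mid x)\le M_{\mathcal S}e^{-n\gamma}P_{Z|X_{\mathcal S^c}}(z\mid x_{\mathcal S^c})$. The probability that this event occurs and decoding is correct is therefore at most
$$\frac{e^{-n\gamma}}{M_{\mathcal S^c}}\sum_{\boldsymbol j_{\mathcal S^c}}\sum_{x_{\mathcal S^c}}P(x_{\mathcal S^c}\mid\boldsymbol j_{\mathcal S^c})\sum_{\boldsymbol j_{\mathcal S}}P_{Z|X_{\mathcal S^c}}(\mathcal D_{\boldsymbol j}\mid x_{\mathcal S^c}).$$
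The decoding regions are disjoint, so the innermost sum is at most one. The whole expression is thus at most $e^{-n\gamma}$, which proves (2). □
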